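\documentclass[letterpaper,10pt,conference]{IEEEconf}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf On the Limits of Frequency Support from Grid-Forming Converters under DC-side Current Limitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best frequency response that any control can obtain from grid-forming converters (GFCs) with current-limited dc sources is studied, assuming that the dc voltages cannot rise above their pre-disturbance values. First, for a center-of-inertia model with monotone, possibly nonlinear governors, we find the exact load limit for a given frequency floor. No control rides through a step above this limit. One causal control rides through every time-varying load of smaller amplitude, provided the GFCs can set their powers instantly and have enough room to curtail. Next, we show that in this model the dc-link capacitors improve the nadir after a step by at most $R/(4H\lambda^2)$, however many GFCs are connected. Here $H$ is the synchronous inertia, $R$ bounds the governor ramp rate, and $\lambda$ is the smallest unstable pole of the saturated dc links. The constant is sharp. An inverse-square bound is also proved for stable linear networks, without coherence or monotonicity. Finally, for the test system of Samanta and Chaudhuri, any number of dc links can improve the nadir by only about $0.4\%$.
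\end{abstract}

\section{Introduction}
Every grid-forming converter (GFC) has a dc-link capacitor, and a grid with many converters stores a good deal of energy in them. It has been proposed to use this energy in place of the inertia of retiring synchronous generators (SGs) \cite{fang}. We ask how much can be gained in this way when the dc sources are at their current limits.

Our starting point is a pair of papers on this limit. Tayyebi et al.\ \cite{tayyebi} observed that a large load step can collapse the dc voltage under droop-type controls, while matching control survives it. Samanta and Chaudhuri \cite{samanta} called these controls class-A and class-B and gave analytical guarantees for both. Their class-B result \cite[Theorem III.5]{samanta} is an input-to-state stability (ISS) estimate for a center-of-inertia (COI) model. Its gain is defined only for loads within the converter headroom. The model also omits the capacitor energy and the dependence of the saturated source power on the dc voltage. This leaves open how far beyond the headroom a better control could go by using the capacitors.

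Related questions have been studied for other resources. Storage with enough energy can remove the frequency overshoot altogether \cite{jiang}. For wind turbines, Bj\"ork et al.\ \cite{bjork} showed that the power lost by slowing the rotor produces a right-half-plane zero that no stabilizing control removes. De Paola et al.\ \cite{depaola} allocated the extraction among turbines so as to minimize this loss. The work closest to ours is that of Zhang et al.\ \cite{zhang}. They optimize wind support after a given power deficit and arrive at a frequency that drops to its nadir and stays there. The flat shape of our optimal trajectory is therefore not new. To our knowledge, the exact limit over all controls and all bounded loads is new, as are the bounds that follow from the current limit.

This paper has three objectives:
\begin{enumerate}
\item to find the exact load limit in the COI model with monotone governors (Theorem~\ref{th:exact});
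\item to bound the benefit of the dc links in that model, sharply and independently of their number (Theorem~\ref{th:square} and Corollary~\ref{cor:closed});
\item to extend the inverse-square form of this bound to stable linear networks (Theorem~\ref{th:generic}).
\end{enumerate}
Throughout, the dc voltages are capped at their pre-disturbance values. The impossibility results cover centralized and nonlinear controls. Attaining the limit requires fast converters with room to curtail, as discussed in Section~\ref{sec:remarks}.

\section{GFCs and SGs: Energy-Balance Model}
We model the real power channel, as in \cite{samanta}, but do not fix a control law. We write $s_+=\max\{s,0\}$.

\subsection{Model of GFCs}
For $i=1,\dots,n$, the dc voltage $v_i$ obeys
\begin{equation}
C_iv_i\dot v_i=v_ij_i-G_iv_i^2-(P_{ci}^*+u_i),\quad 0\le j_i\le I_i,
\end{equation}
where $C_i$: capacitance, $G_i$: loss conductance, $j_i$: source current, $I_i$: its limit, $P^*_{ci}>0$: nominal ac power, and $u_i$: additional ac power. The voltage must stay in $[v_i^{\min},v_i^*]$, where $0<v_i^{\min}<v_i^*$.

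A saturated source supplies the net power $f_i(v)=I_iv-G_iv^2$. We assume $I_i>2G_iv_i^*$, so that $f_i$ is increasing, as in the typical case of \cite{samanta}. The headroom is $h_i=f_i(v_i^*)-P_{ci}^*\ge0$, and $h=\sum_ih_i$.

Let $x_i=\frac12C_i(v_i^{*2}-v_i^2)$ be the energy withdrawn from the link. The voltage limits read $0\le x_i\le E_i$, and
\begin{equation}\label{eq:link}
\dot x_i=u_i-h_i+\ell_i(x_i)+c_i .
\end{equation}
Here $c_i=v_i(I_i-j_i)\ge0$ is the curtailed power, and $\ell_i(x_i)=f_i(v_i^*)-f_i(v_i)$ is the power lost through the voltage drop. Since $\ell_i'=(I_i/v_i-2G_i)/C_i$, each $\ell_i$ is increasing and strictly convex, and
\begin{equation}\label{eq:lambda}
\ell_i(x)\ge\lambda x,\qquad \lambda=\min_i\frac{I_i-2G_iv_i^*}{C_iv_i^*}>0 .
\end{equation}

Put $E=\sum_iE_i$. For $0\le x\le E$, let $\ell(x)$ be the minimum of $\sum_i\ell_i(x_i)$ subject to $\sum_ix_i=x$ and $0\le x_i\le E_i$. The minimizer $(\pi_i(x))_i$ equalizes the slopes $\ell_i'$ as far as the bounds permit. Each $\pi_i$ is thus nondecreasing, and it is 1-Lipschitz because $\sum_i\pi_i(x)=x$. Hence $\ell$ is nondecreasing and Lipschitz, and $\ell(x)\ge\lambda x$. We extend $\ell$ to $[0,\infty)$ with these three properties. The choice of extension does not affect the results.

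\subsection{Model of SGs}
Let $y$ be the drop of the COI frequency below nominal, $J=2H$ the total inertia, and $w$ the total load increase. In a lossless network,
\begin{equation}\label{eq:swing}
J\dot y=w-\textstyle\sum_iu_i-\G[y],
\end{equation}
where $\G[y]$ is the additional turbine power. The operator $\G$ acts on continuous signals that vanish on a left half-line. We call it \emph{monotone} if it commutes with time shifts, $\G[0]=0$, and for some $d>0$
\begin{equation}\label{eq:mono}
\G[y_1](t)-\G[y_2](t)\le d\,\sup_{r\le t}\,(y_1(r)-y_2(r))_+ .
\end{equation}
Such an operator is causal, order preserving and Lipschitz, and its outputs are continuous. We assume monotonicity except in Section~\ref{sec:generic}.

The class contains $d_0y+k*y$ for every $d_0\ge0$ and integrable $k\ge0$. It is closed under sums and under composition with deadbands and saturations. In particular, it contains the governor of \cite{samanta}:
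\begin{equation}\label{eq:first}
\G[y]=q,\qquad \tau\dot q=dy-q .
\end{equation}

Trajectories are locally absolutely continuous and start from rest, i.e., $y=x_i=0$ for $t\le0$. Fix a largest admissible drop $\delta>0$. A trajectory \emph{rides through} its load if $y\le\delta$ and $0\le x_i\le E_i$ for all $i$ and $t$.

\subsection{Discussion on Current Limits and Power Limits}
A source with a limit on its net \emph{power} has $\ell_i=0$, so energy taken from the link can be returned later at no cost. Under a \emph{current} limit, the withdrawn energy behaves like a debt with interest rate at least $\lambda$. Spreading the debt over more converters raises the credit line $E$, but it never brings the rate below $\lambda$.

To exploit this, we add the energy deficits of the rotors and the links:
\[
S=Jy+\textstyle\sum_ix_i,\qquad \bar S=J\delta+E .
\]
The controls $u_i$ cancel when \eqref{eq:link} and \eqref{eq:swing} are summed:
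\begin{equation}\label{eq:S}
\dot S=w-h-\G[y]+\textstyle\sum_i\ell_i(x_i)+\sum_ic_i .
\end{equation}
Define $\sigma(S)=\min\{S/J,\delta\}$ and
\[
\F[S]=\ell\big((S-J\delta)_+\big)-\G[\sigma(S)] .
\]
During ride-through, $y\le\sigma(S)$ and $\sum_ix_i\ge(S-J\delta)_+$. Whatever the control, we therefore have
\begin{equation}\label{eq:super}
\dot S\ge w-h+\F[S],\qquad S\le\bar S .
\end{equation}
Monotonicity of $\G$ also gives the following property.

\smallskip
\noindent(P) If $S_1\le S_2$ on $(-\infty,t]$ and $S_1(t)=S_2(t)$, then $\F[S_1](t)\ge\F[S_2](t)$.

\section{Performance Limits in Presence of dc-side Current Limits}
We establish in turn (1) the exact load limit, (2) a bound that does not depend on the number of GFCs, and (3) its counterpart for a generic linear network.

\subsection{Exact Load Limit}
For $a>0$, let $Z_a$ solve the scalar equation
\begin{equation}\label{eq:ref}
\dot Z_a=a+\F[Z_a]\quad(t>0),\qquad Z_a=0\quad(t\le0).
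\end{equation}
Since $\F$ is causal and Lipschitz, Picard iteration gives a unique solution, which is $C^1$ on $[0,\infty)$. Let $T_a\in(0,\infty]$ be the first zero of $\dot Z_a$. We call $m(a)=\sup_{t<T_a}Z_a(t)$ the \emph{first peak} of $Z_a$, and set
\begin{equation}
A(\delta)=\sup\{a>0:\ m(a)\le\bar S\},
\end{equation}
with $\sup\emptyset=0$. The stopped signal $\bar Z_a(t)=Z_a(\min\{t,T_a\})$ satisfies
\begin{equation}\label{eq:stopped}
\dot{\bar Z}_a\ge a+\F[\bar Z_a]\quad(t>0).
\end{equation}
Indeed, for $t>T_a$, apply (P) to $\bar Z_a$ and its delay by $t-T_a$. This gives $\F[\bar Z_a](t)\le\F[\bar Z_a](T_a)=-a$.

Solutions of \eqref{eq:ref} can oscillate, so they cannot be compared pointwise in time. Their peaks can be compared, by an adaptation of the sliding method of Berestycki and Nirenberg \cite{sliding}.

\begin{lemma}\label{lem:slide}
Let $U$ and $V\ge0$ be locally absolutely continuous on $(-\infty,T]$ and zero for $t\le0$. Let $a'<a$. Suppose that $\dot U\ge a+\F[U]$ a.e.\ on $(0,T)$, and that $\dot V\le a'+\F[V]$ a.e.\ where $V>0$. Then $V(T)\le\max_{[0,T]}U$.
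\end{lemma}

\begin{proof}
Suppose $V(T)>\max_{[0,T]}U\ge0$. By (P), replacing $V$ by $0$ before its last zero preserves its differential inequality. After shifting $V$ and shortening $T$, we may thus assume $V>0$ on $(0,T]$.

Consider the delays $s\in[0,T]$ such that $U(t-s)\le V(t)$ for all $t\le T$. They form a closed set containing $T$. Let $s_0$ be its least element, and put $\tilde U=U(\cdot-s_0)$.

We claim that $\tilde U(t_0)=V(t_0)$ for some $t_0\in[s_0,T]$. If $s_0=0$, take $t_0=0$. If $s_0>0$ and there were no such $t_0$, then $V-\tilde U$ would be positive on $[s_0/2,T]$. By uniform continuity, $s_0$ could then be decreased. This proves the claim, and $t_0<T$ because $V(T)>\max U$.

By (P), $\F[\tilde U](t_0)\ge\F[V](t_0)$. Both signals are continuous, so $\frac{d}{dt}(\tilde U-V)\ge(a-a')/2$ a.e.\ just to the right of $t_0$. This contradicts $\tilde U\le V$.
\end{proof}

\begin{theorem}\label{th:exact}
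Consider \eqref{eq:link} and \eqref{eq:swing} with monotone $\G$.

(a) If some trajectory rides through a load with $w(t)\ge W$ for all $t>0$, then $W\le h+A(\delta)$.

(b) Let $0\le W<h+A(\delta)$ and $W+d\delta\le\sum_iP_{ci}^*$. There is a causal choice of $u_i$ and $j_i$, using the present load, that rides through every measurable load with $|w|\le W$ and keeps $0\le y\le\delta$.
\end{theorem}

\begin{proof}
(a) We may assume $W>h$. Let $0<a'<W-h$. By \eqref{eq:super}, Lemma~\ref{lem:slide} applies to $U=S$ and $V=Z_{a'}$ for every $T<T_{a'}$. Hence
\begin{equation}\label{eq:allbelow}
m(a')\le\bar S\qquad\text{for all } a'\in(0,W-h),
\end{equation}
which gives $A(\delta)\ge W-h$.

(b) Let $S$ solve the reflected equation
\[
\dot S=w-h+\F[S]+c,\quad S\ge0,\ c\ge0,\ cS=0 .
\]
The reflection map $\psi\mapsto\psi(t)+\sup_{r\le t}(-\psi(r))_+$ is Lipschitz in the supremum norm. Picard iteration therefore gives a unique solution, which is locally Lipschitz and depends causally on $w$.

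If $A(\delta)>0$, choose $a>(W-h)_+$ with $m(a)\le\bar S$ and put $U=\bar Z_a$. Otherwise $W<h$, and we put $a=0$ and $U=0$. In both cases, Lemma~\ref{lem:slide} with $V=S$ and $a'=W-h$ gives $S\le\bar S$. We may now set
\begin{equation}\label{eq:policy}
y=\sigma(S),\qquad x_i=\pi_i\big((S-J\delta)_+\big).
\end{equation}
Split $c$ into parts $c_i$ proportional to $h_i+P_{ci}^*$, and define $u_i$ by \eqref{eq:link}. Since $Jy+\sum_ix_i=S$, equation \eqref{eq:swing} holds. So do the limits on $y$ and $x_i$.

It remains to check that $j_i\ge0$. Curtailment occurs only where $S=0$. There $v_i=v_i^*$ and, almost everywhere, $\dot S=0$, so
\[
c=h-w+\G[y]\le h+W+d\delta\le\textstyle\sum_i(h_i+P^*_{ci}).
\]
Thus $c_i\le h_i+P_{ci}^*\le v_i^*I_i$.
\end{proof}

\begin{remark}
Policy \eqref{eq:policy} leaves the capacitors untouched until the frequency reaches its floor. They provide no virtual inertia while the frequency falls.
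\end{remark}

Policy \eqref{eq:policy} may call for angle jumps. We next show that continuous angles approach the same limit in the 2-bus system of \cite{samanta}. There $n=1$, $w=w_c+w_g$ and $u=w_c+b\phi$, where $w_c,w_g$: load changes at the GFC and SG buses, $b$: line susceptance, and $\phi$: change in the angle difference.

\begin{corollary}\label{cor:gain}
In the 2-bus system, let $|w_c|,|w_g|\le B$, $w\le W<h+A(\delta)$ and $2B+2d\delta\le P_c^*$. Let the source deliver its full current, except as needed to keep $v\le v^*$. Apply the state feedback
\[
b\phi=K\big((S-J\delta)_+-x\big)+\operatorname{clip}(KS),
\]
where $\operatorname{clip}$ projects onto $[-B-2d\delta,\,B+h]$. As $K\to\infty$, we have $|y|\le\delta+O(1/K)$ and $0\le x\le E+O(1/K)$, uniformly in time and in the load.
\end{corollary}

\begin{proof}
Let $\ell$ be the physical loss on a slightly larger interval $[0,E']$. We work on the maximal time interval where $|y|<2\delta$ and $x<E'$.

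Curtailment occurs only at $x=0$, where $c=(h-u)_+$. There $u\ge-P_c^*$, so $c\le v^*I$. If in addition $S\ge\eta:=(B+h)/K$, then $u\ge h$ and $c=0$.

By \eqref{eq:S}, $\dot S=O(1)$. The error $\epsilon=x-(S-J\delta)_+$ then obeys $\dot\epsilon=-K\epsilon+O(1)$. Hence $\epsilon=O(1/K)$ and $y=\sigma(S)+O(1/K)$.

If $y\le-c_0/K$ for a large enough constant $c_0$, then $S<0$ and the clip is at its lower end. In that case $J\dot y=w_g-b\phi-\G[y]\ge0$. Therefore $S\ge Jy\ge-Jc_0/K$.

It follows that $V=(S-\eta)_+$ equals $S+O(1/K)$. Where $V>0$, \eqref{eq:S} gives $\dot V\le W-h+O(1/K)+\F[V]$. For large $K$, Lemma~\ref{lem:slide} with the signal $U$ of the previous proof yields $V\le\bar S$. The stated bounds follow, and they show that the maximal interval is $[0,\infty)$.
\end{proof}

\subsection{A Limit Independent of the Number of GFCs}
Suppose the GFCs deliver their headroom and nothing more. The response to the step $w=h+a$ is then the solution of
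\[
J\dot z_a=a-\G[z_a].
\]
Let $N(a)$ be its first peak. For governor \eqref{eq:first}, this is the saturated regime of the reduced class-B model in \cite{samanta}. We compare the best control with this baseline.

If $N(a)\le\delta$, then $Z_a=Jz_a$ up to the first peak, so $m(a)\le\bar S$. If $N(a)>\delta$, let $t_1$ be the first time at which $z_a=\delta$. Holding the frequency there requires the extra power
\[
p(r)=a-\G\big[z_a(\min\{\cdot,t_1\})\big](t_1+r),\qquad r\ge0 .
\]
This function is continuous, bounded and nonincreasing, and $p(0)=J\dot z_a(t_1)>0$. Define
\[
\Delta(\lambda)=\int_0^\infty e^{-\lambda r}p(r)\,dr .
\]
The next lemma is a nonlinear counterpart of the integral constraint imposed by an unstable pole \cite{middleton}.

\begin{lemma}\label{lem:repay}
Let $N(a)>\delta$.

(a) If $m(a)\le\bar S$, then $\Delta(\lambda)\le0$.

(b) If $\Delta(\lambda)<0$ and the GFCs are $n$ copies of one unit, then $m(a)\le\bar S$ for all large $n$.
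\end{lemma}

\begin{proof}
The signal $\bar Z_a$ is nondecreasing and equals $Jz_a$ up to $t_1$. So $\sigma(\bar Z_a)=z_a(\min\{\cdot,t_1\})$. Put $\chi(r)=\bar Z_a(t_1+r)-J\delta$. By \eqref{eq:stopped}, $\dot\chi\ge p+\ell(\chi)$, with equality before the first peak.

(a) By \eqref{eq:lambda}, $\frac{d}{dr}(e^{-\lambda r}\chi)\ge e^{-\lambda r}p$. Integrate over $[0,\infty)$, using that $\chi(0)=0$ and $\chi$ is bounded.

(b) Choose $\lambda'>\lambda$ with $\Delta(\lambda')<0$. Choose $\epsilon\in(0,E_1]$ with $\ell_1(x)\le\lambda'x$ on $[0,\epsilon]$. Equal sharing gives $\ell(x)\le\lambda'x$ on $[0,n\epsilon]$. Before the first peak, and as long as $\chi\le n\epsilon$,
\[
\chi(r)\le e^{\lambda'r}\int_0^re^{-\lambda's}p(s)\,ds .
\]
The right side is eventually negative, so it has a finite maximum that does not depend on $n$. Once $n\epsilon$ exceeds this maximum, $\chi$ stays below $n\epsilon\le E$.
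\end{proof}

We say that $\G$ has \emph{ramp bound} $R$ if $\G[y]$ rises at a rate of at most $R$ whenever a nondecreasing input $y$ has reached $\delta$ and is held there. For $\G[y]=d_0y+k*y$, one can take $R=\delta\sup k$. For first-order turbines with droop gains $d_j$ and time constants $\tau_j$, this is $R=\delta\sum_jd_j/\tau_j$.

\begin{theorem}\label{th:square}
Let $\G$ be monotone with ramp bound $R$. If some trajectory of \eqref{eq:link} and \eqref{eq:swing} rides through the step $w=h+a$ with $a>0$, then
\begin{equation}\label{eq:square}
\delta\ \ge\ N(a)-\frac{R}{2J\lambda^2}.
\end{equation}
This holds for every $n$ and every $E$.
\end{theorem}

\begin{proof}
As $a'\to a$, we have $z_{a'}\to z_a$ in $C^1$ on compact intervals, so $N(a)\le\liminf N(a')$. By \eqref{eq:allbelow}, it thus suffices to prove \eqref{eq:square} when $m(a)\le\bar S$. We may also assume $N(a)>\delta$.

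Lemma~\ref{lem:repay} gives $\Delta(\lambda)\le0$, so $p$ has a first zero $r_0$. Between $t_1$ and the first peak of $z_a$, monotonicity gives $0<J\dot z_a(t)\le p(t-t_1)$. With $\tilde p(s)=p(r_0-s)$, we obtain
\[
J\big(N(a)-\delta\big)\le\int_0^{r_0}\tilde p(s)\,ds .
\]
The ramp bound gives $0\le\tilde p(s)\le Rs$ on $[0,r_0]$, and $p(r_0+s)\ge-Rs$ for $s\ge0$. So $\Delta(\lambda)\le0$ implies
\[
\int_0^{r_0}e^{\lambda s}\tilde p(s)\,ds\le\int_0^\infty e^{-\lambda s}Rs\,ds=\frac R{\lambda^2}.
\]
Write $1=e^{\lambda s-1}+(1-e^{\lambda s-1})$. The second term is positive only for $s<1/\lambda$. Therefore
\[
\int_0^{r_0}\tilde p\,ds\le\frac{R}{e\lambda^2}+R\int_0^{1/\lambda}s\,(1-e^{\lambda s-1})\,ds=\frac R{2\lambda^2}.\qedhere
\]
\end{proof}

For the governor of \cite{samanta}, the many-converter limit has a closed form. Assume the underdamped case $4d\tau>J$, in which the baseline overshoots. Define
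\begin{gather*}
\nu^2=\frac{d}{J\tau},\qquad Q(s)=s^2+\frac s\tau+\nu^2>0,\\
t_p=\int_{-1/\tau}^\infty\frac{ds}{Q(s)},\qquad \zeta_p=\nu\tau\, e^{-t_p/(2\tau)},
\end{gather*}
and
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=\frac1d\left[1+\zeta_p\exp\left(-\int_\lambda^\infty\frac{\nu^2\,ds}{s\,Q(s)}\right)\right].
\end{equation}

\begin{corollary}\label{cor:closed}
For governor \eqref{eq:first} with $4d\tau>J$, we have $N(a)=a\,\Gamma(\infty)$ and
\begin{equation}\label{eq:sandwich}
\frac{\delta}{\Gamma(\infty)}\le A(\delta)\le\frac{\delta}{\Gamma(\lambda)} .
\end{equation}
For $n$ identical GFCs, $A(\delta)\to\delta/\Gamma(\lambda)$ as $n\to\infty$. The constant $1/2$ in \eqref{eq:square} cannot be decreased, even within this family of governors.
\end{corollary}

\begin{proof}
The relative overshoot $\zeta=dz_a/a-1$ solves $\ddot\zeta+\dot\zeta/\tau+\nu^2\zeta=0$, with $\zeta(0)=-1$ and $\dot\zeta(0)=\nu^2\tau$. Before the first peak, $s=\nu^2\zeta/\dot\zeta$ satisfies $\dot s=Q(s)$ and $s(0)=-1/\tau$. So $s$ increases to $+\infty$, and the peak occurs at $t_p$.

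The quantity $\dot\zeta^2+\zeta\dot\zeta/\tau+\nu^2\zeta^2$ equals $\nu^4\tau^2e^{-t/\tau}$, which gives $\zeta(t_p)=\zeta_p$. For $s>0$, we have $\frac{d}{ds}\ln\zeta=\nu^2/(sQ(s))$. Hence $z_a=a\Gamma(s)$ there, and $N(a)=a\Gamma(\infty)$. The lower bound in \eqref{eq:sandwich} follows.

Now let $N(a)>\delta$. Then $p(r)=a-d\delta+(p(0)-a+d\delta)e^{-r/\tau}$ and $s(t_1)=(d\delta-a)/(\tau p(0))$. Integration gives
\[
\lambda(1+\lambda\tau)\,\Delta(\lambda)=\tau p(0)\,\big(\lambda-s(t_1)\big).
\]
Since $z_a$ and $s$ increase together, $\Delta(\lambda)$ has the sign of $a\Gamma(\lambda)-\delta$. Lemma~\ref{lem:repay} yields the upper bound and the limit.

For sharpness, take identical GFCs with $h_i=0$. By Theorem~\ref{th:exact}(b), each step $a<\delta/\Gamma(\lambda)$ is ridden through for large $n$. So $N(a)/\delta$ comes arbitrarily close to $\Gamma(\infty)/\Gamma(\lambda)$. Let $\tau\to\infty$ with $J$ and $\nu$ fixed. Then $\zeta_p\to\infty$, and this ratio tends to
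\[
\exp\int_\lambda^\infty\frac{\nu^2\,ds}{s(s^2+\nu^2)}=\sqrt{1+\nu^2/\lambda^2}.
\]
With $R=d\delta/\tau$, bound \eqref{eq:square} reads $N(a)/\delta\le1+\nu^2/(2\lambda^2)$. The excesses of these two expressions over $1$ have ratio tending to $1$ as $\nu/\lambda\to0$.
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{cor:closed}, suppose a control respects the dc voltage limits for a step $W>h$ and has ISS gain $\gamma$ from load to frequency. Taking $\delta=\gamma(W)$ gives
\[
\gamma(W)\ge\Gamma(\lambda)\,(W-h).
\]
Any extension of \cite[Theorem III.5]{samanta} beyond the headroom is subject to this bound, whatever the class of control.
\end{remark}

\subsection{Extension to a Generic Linear Network}\label{sec:generic}
We now drop coherence and monotonicity. The links still obey the nonlinear equation \eqref{eq:link}, but \eqref{eq:swing} is replaced by
\begin{equation}\label{eq:lti}
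\dot\xi=\mathsf A\xi+\mathsf Bu+\mathsf w,\qquad y=\mathsf C\xi,\qquad\xi(0)=0 .
\end{equation}
Here $u=(u_i)$, the constant vector $\mathsf w$ represents a load step, and $y_k$ is the frequency drop of the $k$th SG. We assume only that $e^{\mathsf At}$ is bounded for $t\ge0$. This allows line losses, inter-machine oscillations and hydro turbines.

Fix lower limits $u_i^{\min}\in[-P_{ci}^*,h_i]$ and let $\mathcal U=\prod_i[u_i^{\min},h_i]$. Inputs with values in $\mathcal U$ can be supplied with $x_i\equiv0$, so they use no dc-link energy. Choose $\kappa\ge0$ such that $\ddot z_k\ge-\kappa$ for all $k$ and every output $z$ of \eqref{eq:lti} under a constant input in $\mathcal U$. Such a $\kappa$ exists, and it does not depend on the capacitances.

\begin{theorem}\label{th:generic}
Suppose a bounded input with $u_i\ge u_i^{\min}$ keeps $0\le x_i\le E_i$ and $y_k\le\delta$ for all $i,k,t$. Then, for the same step, some input with values in $\mathcal U$ keeps
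\[
y_k\le\delta+\frac{\kappa}{2\lambda^2}\qquad\text{for all }k,t .
\]
\end{theorem}

\begin{proof}
For a signal $g$ of polynomial growth, let $\hat g(t)=\lambda\int_0^\infty e^{-\lambda r}g(t+r)\,dr$. By \eqref{eq:link} and \eqref{eq:lambda}, $u_i-h_i\le\dot x_i-\lambda x_i$. Hence $\hat u_i\le h_i-\lambda x_i$, and $\hat u$ takes values in $\mathcal U$.

Let $\xi^0$ and $z$ be the state and output for the constant input $u^0=\hat u(0)$, and put $\eta=\xi-\xi^0$. Averaging the equation for $\eta$ gives $\frac{d}{dt}\hat\eta=\mathsf A\hat\eta+\mathsf B(\hat u-u^0)$. Its Laplace transform at $\lambda$ gives
\[
\hat\eta(0)=(\lambda-\mathsf A)^{-1}\mathsf B\,(\hat u(0)-u^0)=0 .
\]
Consider the input $\hat u\big((t-1/\lambda)_+\big)$. Its output $\tilde y$ equals $z$ on $[0,1/\lambda]$, and for $t\ge1/\lambda$
\[
\tilde y(t)=\hat y(t-1/\lambda)+z(t)-\hat z(t-1/\lambda).
\]

Put $\epsilon=\kappa/(2\lambda^2)$. The density $\lambda e^{-\lambda r}$ has mean $1/\lambda$ and variance $1/\lambda^2$, and $z_k(t)+\kappa t^2/2$ is convex on $[0,\infty)$. Jensen's inequality gives $\hat z_k(t-1/\lambda)\ge z_k(t)-\epsilon$. Since $\hat y_k\le\delta$, we get $\tilde y_k\le\delta+\epsilon$ for $t\ge1/\lambda$.

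In particular, $z_k(1/\lambda)\le\delta+\epsilon$. For $\theta\in[0,1]$, the same convexity and $z_k(0)=0$ give $z_k(\theta/\lambda)\le\theta\delta+(2\theta-\theta^2)\epsilon\le\delta+\epsilon$.
\end{proof}

\begin{remark}
If all capacitances are scaled by $\rho$, the stored energy scales as $\rho$, but the bound on its benefit scales as $\rho^2$. Unlike $R$, the constant $\kappa$ may grow with the curtailment range of the fleet. We do not claim that Theorem~\ref{th:generic} is sharp.
\end{remark}

\subsection{Remarks on Assumptions}\label{sec:remarks}
1. \textit{COI model:} Equation \eqref{eq:swing} is the sum of the swing equations. In any lossless network it needs no coherence assumption if there is one SG, or if the governors are linear and equal up to factors proportional to the inertias. Otherwise, suppose the machine frequencies stay within $\epsilon$ of the COI frequency, and let $d$ be the sum of their constants in \eqref{eq:mono}. The error can then be absorbed in $w$, which raises the bound in Theorem~\ref{th:exact}(a) by at most $d\epsilon$.

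2. \textit{DC voltage ceiling:} Suppose the links may be charged to $v_i^{\max}>v_i^*$, with $I_i>2G_iv_i^{\max}$. Theorems~\ref{th:exact}(a) and~\ref{th:square} then hold with $h$, $\ell$, $E$ and $\lambda$ computed at $v_i^{\max}$. Indeed, now $S(0)>0$, and prefixing $S$ with a steep ramp from zero preserves \eqref{eq:super}. A higher ceiling thus acts as extra headroom. We do not claim tightness in this case.

3. \textit{Further limitations:} AC current limits, measurement filters, delays and bounds on the converter frequency only remove trajectories. The impossibility results survive them, but Theorem~\ref{th:exact}(b) and Corollary~\ref{cor:gain} may not. The control in \eqref{eq:policy} is centralized and is tuned to one value of $\delta$.

4. \textit{Sources and loads:} The current limit is on the dc-link side, as in \cite{samanta,tayyebi}. A dc/dc stage that limits power instead is not subject to \eqref{eq:square}. Loads do not depend on the ac voltage, and the grid is at rest when the disturbance begins.

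\section{Results \& Discussions}
We evaluate the closed forms for the data in the Appendix. No simulation is involved. We find $\nu=0.435$~s$^{-1}$, $t_p=4.26$~s, $\zeta_p=1.42$ and $\Gamma(\infty)=0.3458$. The table gives the greatest reduction of the peak frequency drop that any control can achieve with \emph{any number} of GFCs. The first row is the converter of \cite{samanta}.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$C$ per GFC & $\lambda$ (s$^{-1}$) & $\Gamma(\lambda)$ & Reduction\\ \hline
8 mF & 3.63 & 0.3444 & 0.40\%\\
24 mF & 1.21 & 0.3349 & 3.1\%\\
80 mF & 0.363 & 0.2828 & 18\%\\ \hline
\end{tabular}
\end{center}

Next, we compare the two kinds of source limit. Take $\delta=0.01$~p.u.\ (0.5~Hz), $v^{\min}=0.8v^*$ and a 150~kW base. Under the current limit, \eqref{eq:sandwich} places the admissible load beyond the headroom between 4.33 and 4.36~kW for every $n$.

Under a power limit, Theorem~\ref{th:exact} holds with $\ell=0$ and $\pi_i(x)=xE_i/E$. For $a=d\delta$, the withdrawn energy is at most $\tau p(0)\le\tau d\delta=52.5$~kJ, and each link offers 8.57~kJ. Seven converters then suffice to raise the limit to $d\delta=10.5$~kW. Thus seven power-limited links more than double a margin that arbitrarily many current-limited links raise by about $0.4\%$.

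\section{Conclusion}
For the COI model with monotone governors and capped dc voltages, the load limit under dc-side current limitation is set by the first peak of one scalar equation. Fast converters with room to curtail reach this limit by sparing their capacitors until the frequency is at its floor. The resulting gain in nadir is at most $R/(4H\lambda^2)$ for any number of GFCs, and an inverse-square bound persists in stable linear networks. In the test system of \cite{samanta}, the nadir of the saturated reduced class-B model is within about $0.4\%$ of the best that any control can achieve.

\section*{Appendix}
The following data are from \cite{samanta}. The conductance is listed there as 0.83~S. We read it as 0.83~mS, which is consistent with the 178~kW maximum power listed alongside it.
\begin{center}
\begin{tabular}{|c|c||c|c|}
\hline
$v^*$ & 2.44 kV & $H$ & 3.7 s\\ \hline
$I$ & 75 A & $\tau$ & 5 s\\ \hline
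$C$ & 8 mF & $d$ & 7 p.u.\\ \hline
$G$ & 0.83 mS & $P_c^*$ & 150 kW\\ \hline
\end{tabular}
\end{center}

\end{document}
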